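\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathsf H}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fh}{\widehat f}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}

\title{Multi-layer Perceptrons Learn Low-Rank Models\\ on Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods and very wide networks degenerate to linear models when the covariates are independent and the sample size $n$ is proportional to the dimension $p$. This raises the question of what is learned on richer data and at finite width. We prove a structure theorem for every data distribution, width and depth. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the second-moment spectrum of the normalized inputs. Let the law of the trained weights have relative entropy at most $H$ from the Gaussian initialization; $H=O(n)$ for Bayesian posteriors and throughout Langevin training. Let $k_*$ be the first index $j$ with $H\lambda_j\le j$. Once a fixed, arbitrarily small noise is added to the pre-activations, the first layer can be replaced by one of rank $O(k_*)$, with almost no change in the predictive distribution and no increase in relative entropy. The order $k_*$ is optimal for every spectrum. It is $O(1+n/p)$ for well-spread data and $O(\sqrt n)$ for all data, and the latter bound holds for all normalized layers at once. In the proportional regime, no dependence between the covariates takes such a network beyond a bounded number of projections, as long as their second-moment matrix stays bounded.
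\end{abstract}

\section{Introduction}

Many exact results on learning are derived in the limit where $n/p$ is fixed and the inputs are linear images of vectors with independent entries. \citet{source} showed that this limit is degenerate for kernel methods, and hence for networks in the kernel regime. The fitted model is linear, it is linear at every step of training, and a linear model is Bayes optimal for a Gaussian process teacher. They concluded that more complex data models are needed. They also noted that narrow networks can beat linear models, and asked which scalings of width, sample size and dimension lead to degeneracy.

Behind both points is one question: how much can a network learn from $n$ samples if we may choose the data model and the widths freely? We study it in the following setting. Throughout, $\gamma$ is the standard Gaussian measure of the appropriate dimension, $D$ is relative entropy, and
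\[
 \Ent(W\mid V):=\E\, D\big(\law(W\mid V)\,\|\,\gamma\big).
\]

\textbf{Arbitrary data, arbitrary architecture:}
\begin{enumerate}[label=A\arabic*,itemsep=0pt,topsep=2pt]
\item (Data) The test input $x$ has any law $P$ on the unit sphere of $\R^p$. The eigenvalues of $\E xx\T$ are $\lambda_1\ge\dots\ge\lambda_p$, and $\lambda_j=0$ for $j>p$.
\item (Network) The output is $F_V(Wx)$, where $W\in\R^{m\times p}$ is the first layer and $V$ collects all other parameters. The map $(V,z)\mapsto F_V(z)\in[-1,1]$ is only assumed measurable.
\item (Training) The trained parameters are random, and $\Ent(W\mid V)\le H$.
\end{enumerate}
If the initialization is $\pi=\pi_V\otimes\gamma$ and the trained parameters have law $\mu$, then A3 holds with $H=D(\mu\|\pi)$ by the chain rule. Section~\ref{sec:dyn} gives $H=O(n)$ for standard procedures. Define the \emph{effective width}
\begin{equation}\label{eq:kstar}
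 k_*:=\min\{j\ge1:\ H\lambda_j\le j\}.
\end{equation}
Our main conclusion is:
\begin{center}
\emph{A first layer of any width learns no more than one of rank $O(k_*)$.}
\end{center}

Since $\lambda_j\le\min(\lambda_1,1/j)$, we always have $k_*\le1+\min(H\lambda_1,\sqrt H)$. For $H=O(n)$ this gives
\[
 k_*=\begin{cases}
 O(1+n/p)&\text{if }\lambda_1=O(1/p),\\
 O(n^{1/(1+\alpha)})&\text{if }\lambda_j=O(j^{-\alpha}),\\
 O(\sqrt n)&\text{for every }P.
 \end{cases}
\]
The first case contains the data model of \citet{source} after normalization. There the raw input $\tilde x$ has a bounded covariance $\Sigma$, with $\tr\Sigma\asymp p$ in the nondegenerate case. So
$\lambda_1\le 2\|\Sigma\|/\tr\Sigma+\Pr(\|\tilde x\|^2<\tfrac12\tr\Sigma)=O(1/p)$
by Chebyshev's inequality.

\subsection{Summary of Contributions}
\begin{enumerate}[leftmargin=6mm,itemsep=1pt]
\item We replace the first layer by one of rank $k$, with mean squared total variation error $O(k_*/k)$ at any fixed noise level (Theorem~\ref{thm:main}). The bound does not involve the widths, the depth or the activations. All layers of a normalized network can be reduced to rank $O(\sqrt H)$ together (Theorem~\ref{thm:deep}).
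\item The reduction holds throughout training, with a rank that does not grow with time (Theorem~\ref{thm:dyn}).
\item For a random teacher with a Gaussian first layer and a continuous covariance kernel, functions of $O(k_*)$ projections are nearly Bayes optimal on any data (Theorem~\ref{thm:bayes}). On every data set, the low-rank model has nearly as much Bayesian evidence as the full one, or more (Theorem~\ref{thm:evidence}).
\item The order $k_*$ cannot be lowered for any spectrum (Theorem~\ref{thm:sharp}).
\end{enumerate}
The proofs rest on a dimension reduction for measures of small entropy relative to a Gaussian matrix (Proposition~\ref{prop:core}), which does not mention networks.

\subsection{Prior Work}
The results of \citet{source} build on \citet{elkaroui}. For finite networks, \citet{cui} conjectured that a deep random teacher of proportional width is equivalent to a noisy linear model. \citet{camilli} proved this for standard Gaussian inputs, smooth odd activations and $n=o(d^{3/2})$, where $d$ is the smallest layer size. \citet{aubin} analyze teachers of bounded width on Gaussian inputs. For teachers with hierarchically weighted features, the number of learnable features is studied rigorously by \citet{defilippis} and heuristically by \citet{nguyen}, who also speak of an effective width. These works compute risks or rates in specific models, which we do not. Our theorems need no model for the inputs or the upper layers, and Theorem~\ref{thm:main} needs no teacher.

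A second line of work compresses trained networks. \citet{arora} assume measured noise-attenuation properties, and \citet{suzuki} assume that weights or hidden covariances are nearly of low rank. For linearized networks, \citet{jang} show that the \emph{update} can be taken of rank $O(\sqrt n)$, while the base weights keep their rank. \citet{vaintrob} subsample mean-field Bayesian networks to polynomial width. Here the whole layer is compressed, including its random full-rank part. That part is the main difficulty, because in the kernel regime the learned function is stored in its correlations with the update. To our knowledge, the law \eqref{eq:kstar} is new.

Several ingredients are borrowed. The substitution $z=\Xi a$, with $\Xi$ Gaussian and $a$ low-dimensional, is that of \citet{gkr}. They use a normalized version to preserve correlations under the Gaussian measure itself, whereas we must follow a measure far from it. We also use Lindeberg's replacement method, the transport inequality of \citet{talagrand}, and Maurey's sampling argument \citep{pisier}. Our entropy decrement is in the spirit of the pinning lemma of \citet{montanari}.

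\section{Multi-layer Perceptrons Learn Low-Rank Models}\label{sec:main}

Fix a noise level $\eta\in(0,1/2]$ and put $\rho=1-\eta$. Let $\zeta\sim N(0,I_m)$ be independent of everything else. We compare two first layers.
\begin{enumerate}[itemsep=0pt]
\item The trained layer, slightly perturbed:
\begin{equation}\label{eq:full}
 z(x)=\rho Wx+\sqrt{1-\rho^2}\,\zeta .
\end{equation}
\item A \emph{rank-$k$ layer} with factors $\Xi\in\R^{m\times k}$ and $L\in\R^{k\times p}$:
\begin{equation}\label{eq:low}
 z_k(x)=\Xi Lx+(1-\|Lx\|^2)_+^{1/2}\,\zeta .
\end{equation}
\end{enumerate}
The second layer sees $x$ only through the $k$ numbers $Lx$. The first has the same form, with $\Xi=W$ and $L=\rho I$. The mean predictors are
\[
 \fh(x)=\E F_V(Wx),\qquad \fh_\eta(x)=\E F_V(z(x)),\qquad \fh_{\eta,k}(x)=\E F_V(z_k(x)).
\]
Norms of functions are in $L^2(P)$, and $C$ denotes absolute constants.

\begin{theorem}\label{thm:main}
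Assume A1--A3. For every $k\ge1$ there are random $\Xi,L$, jointly distributed with $V$ and not depending on $F$, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $\delta(V,x)$ be the total variation distance between the conditional laws of $z(x)$ and $z_k(x)$ given $V$. For $x\sim P$ independent of $V$,
\[
 \E\,\delta(V,x)^2\le \frac{Ck_*}{\eta^3k},
 \qquad\text{and hence}\qquad
 \|\fh_\eta-\fh_{\eta,k}\|^2\le\frac{4Ck_*}{\eta^3k}.
\]
\item For some $r<k$ determined by $k$, $k_*$ and $p$,
\begin{equation}\label{eq:L}
 L=\begin{bmatrix}\rho\,O_1\T\\ \sqrt{\rho/(k-r)}\;U\end{bmatrix},
 \qquad \Ent(\Xi,U\mid V)\le\Ent(W\mid V),
\end{equation}
where $U\in\R^{(k-r)\times p}$ and the columns of $O_1$ are the top $r$ eigenvectors of $\E xx\T$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:maurey}
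Averaging $M$ independent copies of $\E_\zeta F_V(z_k(x))$ approximates $\fh_{\eta,k}$ with mean squared error at most $1/M$. So $\fh_\eta$ is within $\varepsilon$ of a single function of $Ck_*/(\eta^3\varepsilon^4)$ linear projections. Under a convex loss, an individual random network does no better on average than its mean predictor.
\end{remark}

For a discrete $P$, one projection may determine $x$, so it matters that the function applied to the projections is controlled. In Theorem~\ref{thm:main} it is built from the original upper layers, within the original entropy budget. In the proportional regime it can also be taken Lipschitz, and for Lipschitz networks the noise can be removed.

\begin{corollary}\label{cor:prop}
For all $K,\eta,\varepsilon$ there is $M$ with the following property. Whenever A1--A3 hold with $H\lambda_1\le K$, there are vectors $w_j$ with $\|w_j\|^2\le Mp$ and a $1$-Lipschitz $\Psi:\R^M\to[-1,1]$ such that
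\[
 \big\|\fh_\eta-\Psi(\ip{w_1,\cdot},\dots,\ip{w_M,\cdot})\big\|\le\varepsilon .
\]
If each $F_V$ is $K$-Lipschitz, the same holds for $\fh$, with $M=M(K,\varepsilon)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

A neuron at initialization has squared norm about $p$, so the $w_j$ have the size of ordinary neurons. Thus, when $H=O(n)$, $n=O(p)$ and $\lambda_1=O(1/p)$, the network acts like one with a bounded number of first-layer units, whatever the dependence between the covariates.

Since Theorem~\ref{thm:main} allows any input law, it also applies to hidden representations. Consider a network with $J$ layers,
\[
 h_0=x,\qquad z^{(j)}=\rho W_jh_{j-1}+\sqrt{1-\rho^2}\,\zeta_j,\qquad h_j=\sigma_j(z^{(j)}),
\]
and output $F(z^{(J)})\in[-1,1]$. Each $\sigma_j$ is a measurable map into a unit sphere, for example an activation followed by normalization.

\begin{theorem}\label{thm:deep}
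Suppose $D(\law(W_1,\dots,W_J)\|\gamma)\le H$. For every $P$ and $k$, all $J$ layers can be replaced by jointly random rank-$k$ layers \eqref{eq:low} so that the mean predictor changes by at most
\[
 \frac{CJ^2(1+\sqrt H)}{\eta^3k}
\]
in squared $L^2(P)$ norm.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deep}.
\end{proof}

\section{Low-Rank Models Throughout Training}\label{sec:dyn}

We now verify A3. Fix any training set, write $\theta=(V,W)$, and let $\cL(\theta)\ge0$ be the loss summed over the $n$ samples. Then $\E_\pi\cL=O(n)$ whenever the mean loss per sample at initialization is bounded.

\begin{theorem}\label{thm:dyn}
Let $\theta_0\sim\pi=\pi_V\otimes\gamma$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose $\theta_t$ evolves by Markov transitions that preserve $\mu_\infty\propto e^{-\cL}\pi$, such as the Langevin diffusion. Then A3 holds with $H=\E_\pi\cL$ for every $t$, and also for $\mu_\infty$.
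\item Suppose $\pi=\gamma$, and $\theta_t$ is produced by any algorithm satisfying $\cL(\theta_t)+\alpha\|\theta_t-\theta_0\|^2\le\cL(\theta_0)$ for some $\alpha>0$. Let $\theta'\sim\gamma$ be independent. Then A3 holds for $\rho\theta_t+\sqrt{1-\rho^2}\,\theta'$ with $H=\E_\pi\cL/(2\alpha\eta)$ for every $t$.
\end{enumerate}
In both cases, Theorem~\ref{thm:main} applies with the same $k_*$ at all times.
\end{theorem}
\begin{proof}
With $\mathcal Z=\E_\pi e^{-\cL}$, every probability measure $\mu$ satisfies
\begin{equation}\label{eq:gibbs}
 D(\mu\|\mu_\infty)=D(\mu\|\pi)+\E_\mu\cL+\log\mathcal Z .
\end{equation}
For $\mu=\law(\theta_t)$, data processing gives $D(\mu\|\mu_\infty)\le D(\pi\|\mu_\infty)$. The same is trivially true for $\mu=\mu_\infty$. Hence $D(\mu\|\pi)\le\E_\pi\cL$, which proves (i).

For (ii), note that $\rho\theta_0+\sqrt{1-\rho^2}\,\theta'\sim\gamma$. By convexity, the relative entropy of the perturbed $\theta_t$ is at most $\rho^2\E\|\theta_t-\theta_0\|^2/(2(1-\rho^2))$, and $1-\rho^2\ge\eta$.
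\end{proof}

\begin{remark}
The penalty in (ii) is the one with which \citet{source} train their networks. Here the network need not stay close to its linearization, so it may learn features.
\end{remark}

\section{Optimality of Low-Rank Models}\label{sec:opt}

Let the teacher be $f^*(x)=F_V(Wx)$ as in A2, with $W\sim\gamma$ independent of $V$. Its covariance kernel has the form $\E f^*(x)f^*(x')=\kappa(\ip{x,x'})$. The training set $\cD$ consists of arbitrary inputs $x_1,\dots,x_n$, independent of the teacher, and labels $f^*(x_i)$ corrupted by independent $N(0,\sigma^2)$ noise. Let $\mathcal E_{\rm opt}=\E\|\E[f^*\mid\cD]-f^*\|^2$ be the Bayes risk.

\begin{theorem}\label{thm:bayes}
Define $k_*$ with $H=\frac n2\log(1+\sigma^{-2})$. For all $\eta,k,M$ there is a randomized estimator $\tilde f$ which is a function of at most $kM$ linear projections and satisfies
\[
 \E\|\tilde f-f^*\|^2\le\mathcal E_{\rm opt}+2\big(\kappa(1)-\kappa(1-\eta)\big)+\frac{Ck_*}{\eta^3k}+\frac1M .
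\]
\end{theorem}
\begin{proof}
The capacity bound for the Gaussian channel gives $\Ent(W\mid V,\cD)=I(W;\cD\mid V)\le H$. Apply Theorem~\ref{thm:main} with $(V,\cD)$ in place of $V$. Given $\cD$, draw $M$ independent copies of $(V,\Xi,L)$, and let $\tilde f$ be the average of the functions $\E_\zeta F_V(z_k(\cdot))$. The excess risk of $\tilde f$ is $\E\|\tilde f-\E[f^*\mid\cD]\|^2$, and its conditional variance contributes at most $1/M$.

Put $f^*_\eta(x)=\E_\zeta F_V(z(x))$. By Theorem~\ref{thm:main}(i), $\E[\tilde f\mid\cD]$ is within mean squared distance $Ck_*/(\eta^3k)$ of $\E[f_\eta^*\mid\cD]$. The Hermite expansion of $F_V$ gives $\kappa(t)=\sum_\ell b_\ell t^\ell$ with $b_\ell\ge0$, and
\[
 \E\|f^*-f^*_\eta\|^2=\sum_\ell b_\ell(1-\rho^\ell)^2\le\kappa(1)-\kappa(\rho).
\]
Jensen's inequality and the triangle inequality finish the proof.
\end{proof}

The corresponding result of \citet{source} assumes a Gaussian process teacher, their data model and $n\asymp p$, and obtains a linear estimator. Theorem~\ref{thm:bayes} makes none of these assumptions. Its estimator must be allowed to be nonlinear, because narrow teachers are included.

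The next result needs no teacher. Fix any sample $(x_i,y_i)_{i\le n}$ with unit inputs, a loss $\ell$ with values in $[0,1]$, and $\beta>0$. Let $P$ be the empirical law of the inputs and let $H=\beta n$. The evidence of the full model is
\[
 \mathcal Z=\E_\pi\exp\Big(-\beta\sum_i\E_\zeta\,\ell\big(y_i,F_V(z(x_i))\big)\Big).
\]
Define $\mathcal Z_k$ in the same way from $z_k$, with $L$ of the form \eqref{eq:L} and the prior $\pi_V\otimes\gamma$ on $(V,\Xi,U)$. This prior does not depend on the labels.

\begin{theorem}\label{thm:evidence}
For every sample,
$\displaystyle \frac{\log\mathcal Z_k}{\beta n}\ge\frac{\log\mathcal Z}{\beta n}-C\sqrt{\frac{k_*}{\eta^3k}}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the Gibbs measure of the full model, which satisfies A3 by Theorem~\ref{thm:dyn}. The expected total loss increases by at most $\beta n\,\E\delta$, and the relative entropy to the prior does not increase. By \eqref{eq:gibbs}, $-\log\mathcal Z$ equals the sum of these two quantities before the replacement, and $-\log\mathcal Z_k$ is at most their sum after it.
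\end{proof}

\section{Sketch of Proofs}

All the upper bounds come from the following statement.

\begin{proposition}\label{prop:core}
Let $H=\Ent(W\mid V)<\infty$, $k\ge1$ and $c=\sqrt{\rho/k}$. There are random $\Xi\in\R^{m\times k}$ and $U\in\R^{k\times p}$, and a positive semidefinite matrix $A=A(V)$, such that $\Xi\sim\gamma$ is independent of $V$,
\[
 \Ent(\Xi,U\mid V)\le H,\qquad \E\tr A\le\frac{2H}{\eta k},
\]
and the following holds conditionally on almost every $V$. For $\|x\|\le1$, put $a=cUx$ and $v=1-\rho^2+\rho^2\|x\|^2$. Then the total variation distance between
\[
 \rho Wx+\sqrt{1-\rho^2}\,\zeta\qquad\text{and}\qquad \Xi a+(v-\|a\|^2)_+^{1/2}\zeta,
\]
and the probability that $\|a\|^2\ge v-\eta/2$, are both at most
\begin{equation}\label{eq:err}
 C\min\Big\{1,\ \frac{\sqrt{x\T Ax}}{\eta}+\frac1{\eta^2k}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:core}.
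\end{proof}

\subsection{Rank-One Replacement}
We write the perturbed layer as a sum of $k$ small matrix increments, plus noise. Suppose that one increment $Z$ has small relative entropy given all the others. Then it affects the output, to leading order, only through its conditional mean $B$. We replace it by $\xi u\T$, where $\xi$ is standard Gaussian and $u\sim N(B\T\xi,I)$. This matrix has rank one and the same conditional mean. Its entropy cost $\frac12\|B\|_F^2$ is no larger than that of $Z$.

\subsection{Keeping the Conditional Entropy Small}
An increment may have large relative entropy given the others, and each new $u$ reveals more about those that remain. We therefore carry about $\eta k$ spare increments, which are exchangeable with the active ones but do not enter the sum. Whenever the conditional relative entropy exceeds a threshold of order $H/(\eta k)$, we delete a spare. This leaves the output unchanged and lowers the total relative entropy by more than the threshold, so the spares never run out.

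\subsection{The Effective Width}
We keep the layer unchanged on the top $r$ eigenvectors and compress it on their complement. This needs rank of order $r+H\lambda_{r+1}$, and \eqref{eq:kstar} balances the two terms.

\section{Counterexample: Below the Effective Width}

\begin{theorem}\label{thm:sharp}
There is an absolute $c_0>0$ with the following property. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ sum to one, and let $H$ be such that $k_*\ge5$. Then there is an instance of A1--A3 with this spectrum and this $H$ in which $\|\fh_\eta-\varphi\|\ge c_0$ for all $\eta\in[0,1/2]$. Here $\varphi$ is any function of at most $c_0k_*$ linear projections, or any mixture of such functions each bounded by one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}
The mixtures include every $\fh_{\eta,k}$ with $k\le c_0k_*$. So, at fixed noise level and small fixed accuracy, $k_*$ is the exact order of the worst-case rank for each spectrum.

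\section{Conclusions}
Linearity in high dimensions is an instance of a constraint that holds for all data and all widths. A network trained within entropy $O(n)$ of a Gaussian initialization uses $O(k_*)$ input directions, and $k_*$ depends on the data only through second moments. With $n\asymp p$, an unbounded number of directions requires an unbounded number of eigenvalues much larger than $1/p$. Dependence between covariates cannot supply this by itself.

The theorems concern the predictive law at each input, averaged over the randomness of training. They do not say that the trained matrix itself has low rank, and the construction is not an efficient algorithm. We have not determined the best dependence on $\eta$, or when the function of the projections is linear.

\appendix
\section*{Appendix}

\section{Preliminaries}
All random elements take values in standard Borel spaces, and we use regular conditional laws. Besides the chain rule and data processing for $D$, we need three facts. They hold in every dimension, and $\mathcal W_2$ is the quadratic Wasserstein distance.
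\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item The Gaussian Poincar\'e inequality: $\operatorname{Var}_\gamma R\le\E_\gamma\|\nabla R\|^2$.
\item $\mathcal W_2(\mu,\gamma)^2\le2D(\mu\|\gamma)$ \citep{talagrand}. Optimal couplings can be chosen measurably \citep[Corollary 5.22]{villani}. So for a random matrix $Z$ and a random element $\cG$, there is $Z^0\sim\gamma$ independent of $\cG$ with $\E\|Z-Z^0\|_F^2\le2\Ent(Z\mid\cG)$.
\item Let $\mu_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}X'$, where $(X,X')\sim\mu\otimes\gamma$. Then $\mathcal W_2(\mu,\mu_t)^2\le tD(\mu\|\gamma)$. Indeed, if $I_s$ is the Fisher information of $\mu_s$ relative to $\gamma$, then $\mathcal W_2(\mu,\mu_t)\le\int_0^t\sqrt{I_s}\,ds$ and $\int_0^\infty I_s\,ds=D(\mu\|\gamma)$ \citep{ov}.
\end{enumerate}

For measurable $F:\R^m\to[-1,1]$ and $t<v$, put
\[
 G(z,t)=\E F(z+\sqrt{v-t}\,\zeta).
\]
Derivatives of $G$ are taken in $z$. We have $\nabla G=\E[F\zeta]/\sqrt{v-t}$ and $\nabla^2G=\E[F(\zeta\zeta\T-I)]/(v-t)$. Testing against a unit vector, or a symmetric matrix of unit Frobenius norm, gives
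\begin{equation}\label{eq:der}
 \|\nabla G\|\le(v-t)^{-1/2},\qquad \|\nabla^2G\|_F\le\sqrt2/(v-t).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\sigma\in\R$ satisfy $t+\sigma^2\le v-\eta/2$. If $Y$ is a random vector with $\mathcal W_2(\law Y,\gamma)\le w$, then
\[
 \big|\E G(z+\sigma Y,t+\sigma^2)-G(z,t)-\sigma\ip{\nabla G(z,t),\E Y}\big|\le\frac{3\sigma^2}{\eta}(w+w^2).
\]
\end{lemma}
\begin{proof}
Let $R(y)=G(z+\sigma y,t+\sigma^2)-G(z,t)-\sigma\ip{\nabla G(z,t),y}$. The semigroup property gives $\E_\gamma R=0$ and $\E_\gamma\nabla R=0$. By \eqref{eq:der}, $\|\nabla^2R\|_F\le\Lambda:=3\sigma^2/\eta$ everywhere. Applying (F1) to each coordinate of $\nabla R$ gives $\E_\gamma\|\nabla R\|^2\le\Lambda^2$. Couple $Y$ optimally with $Y^0\sim\gamma$ and expand $R$ around $Y^0$. This gives $|\E R(Y)|\le\Lambda w+\Lambda w^2/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:core}}\label{app:core}

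\subsection{The Construction}
Let $N=\lfloor k/\rho\rfloor$ and $\tau=H/(N-k+1)$. Then $N\ge k$, $Nc^2\le1$ and $\tau\le H/(\eta k)$. Define
\[
 Z_i=cW+\Gamma_i,\qquad i=1,\dots,N,
\]
where the $\Gamma_i\in\R^{m\times p}$ are centered Gaussian and independent of $(V,W)$. Different matrix positions are independent, and at each position the covariance across $i$ is $I_N-c^2\mathbf 1\mathbf 1\T$. This channel maps $W\sim\gamma$ to independent standard Gaussian matrices. Hence $\Ent(Z_1,\dots,Z_N\mid V)\le H$.

Call $Z_1,\dots,Z_k$ \emph{active} and the others \emph{spare}. A \emph{state} consists of $V$, the matrices not yet removed, and the pairs $(\xi_i,u_i)\in\R^m\times\R^p$ created so far. Let $\mathcal E$ be the value of $\Ent(\,\cdot\mid V)$ for all these matrices and pairs together. We maintain two invariants, both true at the start:
\begin{itemize}[itemsep=0pt]
\item $\mathcal E\le H$;
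\item the law of the state is unchanged by permutations of the remaining matrices, active and spare alike.
\end{itemize}

While an active matrix $Z_j$ remains, let $\cG$ be the state without $Z_j$, and put $e=\Ent(Z_j\mid\cG)$. This is a deterministic number. By symmetry and the chain rule, removing any one remaining matrix lowers $\mathcal E$ by exactly $e$. We make one of two moves.

\emph{Deletion.} If $e>\tau$, remove a spare matrix. This preserves both invariants.

\emph{Replacement.} If $e\le\tau$, let $B=\E[Z_j\mid\cG]$. Remove $Z_j$ and add the pair
\[
 \xi_j,\qquad u_j=B\T\xi_j+g_j,
\]
where $\xi_j\in\R^m$ and $g_j\in\R^p$ are fresh independent standard Gaussian vectors. By (F2), we can write $Z_j=Z_j^0+\Delta_j$, with $Z_j^0\sim\gamma$ independent of $\cG$ and
\begin{equation}\label{eq:delta}
 \E\|\Delta_j\|_F^2\le2e\le2\tau .
\end{equation}
The variables $Z_j^0$ and $\Delta_j$ serve only for estimates and are not added to the state. Since $B=\E[\Delta_j\mid\cG]$,
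\[
 \Ent(\xi_j,u_j\mid\cG)=\tfrac12\E\|B\T\xi_j\|^2=\tfrac12\E\|B\|_F^2\le e .
\]
So $\mathcal E$ does not increase. Also $B$ is almost surely a symmetric function of the matrices in $\cG$, so the symmetry is preserved.

A spare is always available when one is needed. Indeed, after $N-k$ deletions we have $e\le\mathcal E\le H-(N-k)\tau=\tau$ at every later stage. The procedure therefore ends, after exactly $k$ replacements.

Discard any remaining spares. Let $\Xi$ have columns $\xi_j$, let $U$ have rows $u_j\T$, and put
\[
 A=\frac1k\sum_{j=1}^k\E[\Delta_j\T\Delta_j\mid V].
\]
Then $\Ent(\Xi,U\mid V)\le H$, and $\E\tr A\le2\tau\le 2H/(\eta k)$ by \eqref{eq:delta}. Each $\xi_j$ was drawn independently of everything before it, so $\Xi\sim\gamma$ is independent of $V$.

\subsection{The Interpolation}
Fix $x$ with $\omega:=\|x\|\in(0,1]$; the case $x=0$ is immediate. Fix a measurable $F$ with $|F|\le1$. Choose a smooth $\chi:\R\to[0,1]$ with
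\[
 \chi=1\text{ on }(-\infty,v-\eta],\quad \chi=0\text{ on }[v-\eta/2,\infty),\quad |\chi'|\le C/\eta,\quad|\chi''|\le C/\eta^2 .
\]
Put $\widetilde G(z,t)=\chi(t)G(z,t)$, understood as zero where $\chi$ vanishes. To each state associate
\begin{equation}\label{eq:zt}
 z=c\sum_{\rm active}Z_ix+c\sum_{\rm pairs}\xi_i\ip{u_i,x},\qquad
 t=c^2\sum_{\rm active}\omega^2+c^2\sum_{\rm pairs}\ip{u_i,x}^2,
\end{equation}
and the value $\Phi=\E[\widetilde G(z,t)\mid V]$.

Initially $t=\rho\omega^2$, and $z$ is $\rho Wx$ plus independent Gaussian noise of variance $(\rho-\rho^2)\omega^2$ per coordinate. Moreover
\[
 v-t=1-\rho^2-(\rho-\rho^2)\omega^2\ge\eta .
\]
So $\chi(t)=1$ and the two noise variances add up to $1-\rho^2$. At the end, $z=\Xi a$ and $t=\|a\|^2$. Therefore
\begin{equation}\label{eq:ends}
 \Phi_{\rm start}=\E\big[F(\rho Wx+\sqrt{1-\rho^2}\,\zeta)\mid V\big],\qquad
 \Phi_{\rm end}=\E\big[\widetilde G(\Xi a,\|a\|^2)\mid V\big].
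\end{equation}
Deletions do not change $\Phi$.

\subsection{The Cost of One Replacement}
Consider the replacement of $Z_j$, and condition on $\cG$. Now let $(z,t)$ denote the sums \eqref{eq:zt} without the $j$th term; they are fixed by $\cG$. Put
\[
 b=Bx,\qquad w^2=\E[\|\Delta_jx\|^2\mid\cG],\qquad\text{so that }\|b\|\le w .
\]
If $t\ge v-\eta/2$, then $\widetilde G$ vanishes both before and after the move. Otherwise, write $G$ and $\nabla G$ for their values at $(z,t)$.

\emph{Before the move.} Apply Lemma~\ref{lem:step} with $\sigma=c\omega$ and $Y=Z_jx/\omega$, whose distance from $\gamma$ is at most $w/\omega$. When the hypothesis on $t+\sigma^2$ fails, the factor $\chi$ is zero, so the following formula holds in all cases. The conditional mean of $\widetilde G$ is
\begin{equation}\label{eq:before}
 \chi(t+c^2\omega^2)\big[G+c\ip{\nabla G,b}\big]+O\big(c^2(w+w^2)/\eta\big).
\end{equation}

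\emph{After the move.} We have $\ip{u_j,x}=\ip{\xi_j,b}+\ip{g_j,x}=\nu s$, where $\nu^2=\omega^2+\|b\|^2$ and $s\sim N(0,1)$. Given $s$,
\[
 \xi_j\sim N\big(sb/\nu,\ I-bb\T/\nu^2\big).
\]
The squared $\mathcal W_2$ distance of this law from $\gamma$ is
\[
 \frac{s^2\|b\|^2}{\nu^2}+\Big(1-\frac\omega\nu\Big)^2\le\frac{\|b\|^2}{\nu^2}(1+s^2).
\]
Apply Lemma~\ref{lem:step} given $s$, with $\sigma=c\nu s$ and $Y=\xi_j$. Since $\|b\|\le\nu$, its error is at most $6c^2\nu\|b\|s^2(1+s^2)/\eta$. Also $\nu\|b\|\le w+w^2$. Averaging over $s$, the conditional mean of $\widetilde G$ is
\begin{equation}\label{eq:after}
 \E_s\Big[\chi(t+c^2\nu^2s^2)\big(G+cs^2\ip{\nabla G,b}\big)\Big]+O\big(c^2(w+w^2)/\eta\big).
\end{equation}

\emph{The difference.} Put $d(s)=\chi(t+c^2\nu^2s^2)-\chi(t+c^2\omega^2)$. Because $\E s^2=1$, the main terms of \eqref{eq:after} and \eqref{eq:before} differ by
\[
 G\,\E d(s)+c\ip{\nabla G,b}\,\E[s^2d(s)].
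\]
In the first term, replace $\nu^2$ by $\omega^2$ using the bound on $\chi'$, and then expand to second order around $t+c^2\omega^2$. The linear term has mean zero, so
\[
 |\E d(s)|\le Cc^2\|b\|^2/\eta+Cc^4/\eta^2 .
\]
For the second term, $|d(s)|\le\min\{1,Cc^2\nu^2(1+s^2)/\eta\}\le Cc\nu(1+|s|)/\sqrt\eta$. With \eqref{eq:der}, this bounds the term by $Cc^2\nu\|b\|/\eta$. Since $c^2\le1/k$, the move changes the conditional mean by at most
\begin{equation}\label{eq:one}
 C\Big(\frac{w+w^2}{\eta k}+\frac1{\eta^2k^2}\Big).
\end{equation}

\subsection{Summation}
Take expectations of \eqref{eq:one} given $V$, and sum over the $k$ replacements. With $q=x\T Ax$, the Cauchy--Schwarz inequality gives
\[
 |\Phi_{\rm start}-\Phi_{\rm end}|\le\epsilon:=C\Big(\frac{\sqrt q+q}{\eta}+\frac1{\eta^2k}\Big).
\]
Taking $F\equiv1$ in \eqref{eq:ends} shows that $\E[1-\chi(\|a\|^2)\mid V]\le\epsilon$. This bounds the probability that $\|a\|^2\ge v-\eta/2$. For general $F$,
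\[
 \big|\widetilde G(\Xi a,\|a\|^2)-\E_\zeta F\big(\Xi a+(v-\|a\|^2)_+^{1/2}\zeta\big)\big|\le1-\chi(\|a\|^2).
\]
So the two laws in the proposition give $F$ expectations within $2\epsilon$ of each other. The construction did not depend on $F$ or $x$, and therefore their total variation distance is at most $\epsilon$. Both quantities in the proposition are also at most one, and $q\le\sqrt q$ when $q\le1$. This gives \eqref{eq:err}. \qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $k\ge2k_*$, let $r=\min(k_*-1,p)$. Otherwise let $r=0$; in this case (i) is trivial and only (ii) is needed. Let $[O_1,O_2]$ be an orthonormal eigenbasis of $\E xx\T$, where $O_1$ holds the top $r$ eigenvectors. Put
\[
 V'=(V,WO_1),\qquad W'=WO_2,\qquad x'=O_2\T x .
\]
Rotation invariance of $\gamma$ and the chain rule give
\[
 \Ent(W\mid V)=\Ent(WO_1\mid V)+\Ent(W'\mid V').
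\]
Apply Proposition~\ref{prop:core} to $(V',W')$ with $k-r$ in place of $k$, obtaining $\Xi',U',A$. Set $\Xi=[WO_1,\Xi']$.

The matrix $U'$ acts on $x'$. We take $U=U'O_2\T$, and define $L$ by \eqref{eq:L}. Thus $U$ lies in the Euclidean space of matrices that vanish on the columns of $O_1$. Here and in Theorems~\ref{thm:main} and~\ref{thm:evidence}, the reference measure $\gamma$ for $U$ is the standard Gaussian on that space. The chain rule gives (ii).

For unit $x$, with $a$ and $v$ defined from $U'$ and $x'$ as in the proposition,
\[
 \rho Wx=\rho WO_1O_1\T x+\rho W'x',\qquad
 \Xi Lx=\rho WO_1O_1\T x+\Xi'a,\qquad
 1-\|Lx\|^2=v-\|a\|^2 .
\]
Given $V'$, the two layers are therefore the two vectors of the proposition, translated by the same vector. By convexity of total variation and \eqref{eq:err},
\[
 \E\delta^2\le C\Big(\frac{\E\,x'{}\T Ax'}{\eta^2}+\frac1{\eta^2(k-r)}\Big)
 \le\frac{C(H\lambda_{r+1}+1)}{\eta^3(k-r)} .
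\]
Here we used $\min(1,y^2)\le y$ for $y\ge0$, and $\E x'x'{}\T\preceq\lambda_{r+1}I$. When $k\ge2k_*$, we have $k-r\ge k/2$ and $H\lambda_{r+1}\le k_*$. This proves (i). If $r=p$, the matrix $W'$ is empty and the two layers coincide. \qed

\begin{remark}\label{rem:random}
The proof also works when the law of $x$ depends on $V$, provided that $x$ is conditionally independent of the other variables given $V$, and that the eigenvalues of $\E[xx\T\mid V]$ are bounded by fixed numbers $\lambda_j$. The eigenbasis is then a measurable function of $V$, and rotating by it does not change $\Ent(W\mid V)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
Replace the layers in the order $j=1,\dots,J$. Before step $j$, the parameters are $(\Xi_i,U_i')_{i<j}$ and $(W_i)_{i\ge j}$. We maintain that their joint relative entropy from $\gamma$ is at most $H$.

Let $V$ be all these parameters except $W_j$, so that $\Ent(W_j\mid V)\le H$. Given $V$, the unit vector $h_{j-1}$ is a function of the test input and the earlier noise. Its second-moment matrix depends only on the layers already replaced, and its $i$th eigenvalue is at most $1/i$. Apply Theorem~\ref{thm:main} in the form of Remark~\ref{rem:random}, with $k_*\le1+\sqrt H$. The law of $V$ is unchanged, so (ii) preserves the entropy bound.

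The expected output given $V$ and $z^{(j)}$ is a function bounded by one. By (i) and Jensen's inequality, step $j$ changes the mean predictor by at most $C\big((1+\sqrt H)/(\eta^3k)\big)^{1/2}$ in $L^2(P)$. Sum over $j$ and square. \qed

\subsection{Proof of Corollary~\ref{cor:prop}}\label{app:prop}
Apply Proposition~\ref{prop:core} directly to $(V,W)$. For $\|a\|\le R:=\sqrt{1-\eta/2}$, define
\[
 \psi(a)=\E_\zeta F_V\big(\Xi a+\sqrt{1-\|a\|^2}\,\zeta\big),
\]
and extend $\psi$ to $\R^k$ by projecting onto this ball. The two bounds in the proposition give
\[
 \|\fh_\eta-\E\psi(cU\,\cdot)\|^2\le C(K+1)/(\eta^3k).
\]
Fix $k$ so that the right side is at most $\varepsilon^2/4$.

We next bound the Lipschitz constant of $\psi$ independently of $m$. Condition on $V$, and let $F_\ell$ be the Hermite component of $F_V$ of degree $\ell$. Put $b_\ell=\E_\gamma F_\ell^2\le1$. Mehler's formula gives
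\[
 \psi(a)=\sum_\ell\|a\|^\ell F_\ell(\Xi a/\|a\|),\qquad 0<\|a\|\le R .
\]
The series converges pointwise, because $N(\Xi a,(1-\|a\|^2)I)$ has a density in $L^2(\gamma)$. All monomials of $F_\ell$ have degree $\ell$ minus an even number. So the $\ell$th term is a homogeneous polynomial $\ip{T_\ell,a^{\otimes\ell}}$, where $T_\ell$ is a symmetric tensor over $\R^k$. Since $\Xi\sim\gamma$ given $V$,
\[
 \E\big[\ip{T_\ell,a^{\otimes\ell}}\ip{T_\ell,a'^{\otimes\ell}}\big]=b_\ell\ip{a,a'}^\ell .
\]
The powers $a^{\otimes\ell}$ span the symmetric tensors, so $T_\ell$ has second-moment operator $b_\ell I$ on that space. Hence $\E\|T_\ell\|_F^2\le(\ell+1)^k$, and
\[
 \E\operatorname{Lip}(\psi)\le\sum_{\ell\ge1}\ell R^{\ell-1}(\ell+1)^{k/2}<\infty .
\]
This bound depends only on $k$ and $\eta$.

Since $\lambda_1\ge1/p$, we have $H\le Kp$. By (F2), $\E\|U\|_F^2\le2kp+4H\le(2k+4K)p$. Average $\lceil16/\varepsilon^2\rceil$ independent copies of $\psi(cU\,\cdot)$. By Markov's inequality, some realization has squared sampling error, sum of Lipschitz constants and sum of $\|U\|_F^2$ each at most four times its mean. Its sampling error is at most $\varepsilon/2$. Rescale the rows to make the link $1$-Lipschitz, and pad with zero vectors. This proves the first claim.

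For the second, apply (F3) conditionally on $V$, with $t=\log(1/\rho)\le2\eta$. It couples $W$ with a matrix $W_t$ such that $\fh_\eta(x)=\E F_V(W_tx)$ and $\E\|W-W_t\|_F^2\le2\eta H$. Hence
\[
 \|\fh-\fh_\eta\|^2\le2K^2\eta H\lambda_1\le2K^3\eta .
\]
Choose $\eta$ small and apply the first claim. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Let $K=k_*-1\ge4$, so that $H\lambda_K>K$. Put $q=2\lfloor K/4\rfloor$, so that $k_*/5\le q\le K/2$. Let $\mathcal J=\{K-q+1,\dots,K\}$. The $q$ eigenvalues preceding this block are at least as large as those in it. Hence $q\lambda_K\le\sum_{j\in\mathcal J}\lambda_j\le1/2$.

\emph{The data.} Let $y$ be uniform on the sphere of radius $\sqrt q$ in $\R^q$. Define $P_1$ by
\[
 x_{\mathcal J}=\sqrt{\lambda_K}\,y,\qquad
 x_j=\pm\Big(\frac{(1-q\lambda_K)\lambda_j}{\sum_{i\notin\mathcal J}\lambda_i}\Big)^{1/2}\quad(j\notin\mathcal J),
\]
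with independent fair signs. Then $\|x\|=1$, and the second-moment matrix $\Sigma_1$ is diagonal with $\Sigma_1\preceq2\operatorname{diag}(\lambda)$. The matrix $2\operatorname{diag}(\lambda)-\Sigma_1$ is nonnegative, diagonal and of trace one. It is therefore the second-moment matrix of a law $P_2$ on the basis vectors. So $P=(P_1+P_2)/2$ has the required spectrum.

\emph{The network.} Let $m=q$ and $W=W^0+\Delta$, where $W^0\sim\gamma$ and $\Delta x=x_{\mathcal J}/\sqrt{\lambda_K}$. The relative entropy is $q/(2\lambda_K)\le H$. Under $P_1$ we have $z(x)=\rho y+g$, with $g\sim N(0,I_q)$ independent of $x$.

Let $S$ be diagonal, with half its entries $q^{-1/2}$ and half $-q^{-1/2}$. Put $Q(z)=z\T Sz$, and let $F$ be $Q/T$ clipped to $[-1,1]$, for a constant $T$ chosen below. Every traceless symmetric $M$ satisfies
\begin{equation}\label{eq:sph}
 \E(y\T My)^2=\frac{2q}{q+2}\|M\|_F^2 .
\end{equation}
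So $1\le\E Q(y)^2\le2$, and $\E[Q(z)Q(y)]=\rho^2\E Q(y)^2\ge1/4$.

Each term of $Q(z)=\rho^2Q(y)+2\rho\,y\T Sg+Q(g)$ has fourth moment at most $C$. For the first term, use $\E Q(y)^4\le\E Q(g)^4$, which follows from polar decomposition and Jensen's inequality. Since $|Q-TF|\le Q^2/T$, a large absolute $T$ gives
\begin{equation}\label{eq:corr}
 \E_{P_1}[\fh_\eta(x)Q(y)]\ge\frac1{8T}.
\end{equation}

\emph{The lower bound.} Let $\varphi$ be a function of $k\le q/2$ projections. Clipping only reduces its distance to $\fh_\eta$, so assume $|\varphi|\le1$. Given the signs, $\varphi$ is a function of $\Pi y$ for an orthogonal projection $\Pi$ of rank $k$. By symmetry,
\[
 \E[Q(y)\mid\Pi y]=y\T S'y,\qquad S'=\Pi S\Pi-\frac{\tr(\Pi S)}{q-k}(I-\Pi).
\]
The matrix $S'$ is traceless, and $\|S'\|_F^2\le k/q+k^2/(q(q-k))\le2k/q$. By \eqref{eq:sph},
\[
 |\E_{P_1}[\varphi(x)Q(y)]|\le2\sqrt{k/q}.
\]
This bound passes to mixtures. For $k\le c_0k_*$ with $c_0$ small, it is at most $1/(16T)$. Together with \eqref{eq:corr} and the Cauchy--Schwarz inequality, it gives $\|\fh_\eta-\varphi\|_{L^2(P_1)}\ge1/(16\sqrt2\,T)$. Hence $\|\fh_\eta-\varphi\|_{L^2(P)}\ge1/(32T)$, which is at least $c_0$ once $c_0$ is small enough. \qed

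\end{document}
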